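# Indifference Is Almost Free: Minimax Learning in Linear Matching Markets at Every Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner in a matching market cannot tell a tie from a very small preference, so it can never safely stop exploring. With $N$ players, $d$-dimensional features and an unknown gap $\Delta$, the best known stable regret under ties is $O(Nd\log T/\Delta^2)$. With $K$ featureless arms it is $O(NK\log T/\Delta^2)$. We show that these products are unnecessary, even as lower-order terms. At every horizon $T$, the minimax expected number of unstable rounds is $\min\{T,(N+d)/\Delta^2\}$ up to polylogarithmic factors, and our coefficient of $\log T$ is optimal up to a constant. The upper bound also holds for each player's stable regret, and it uses only the gaps at each player's top $N$ arms. The main ingredient is an experimental design theorem for stable matchings: a single random experiment, made of matchings that are stable if the apparent ties are real, exposes false ties after $O(N\log^2N+d)$ unstable matchings in expectation. We do not compute this design efficiently. A second algorithm runs in polynomial time, has the same leading term, and is optimal up to logarithms at every horizon when $d\le N^{1/3}$.

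## 1 Introduction

In bandit learning for two-sided markets, players discover their preferences by being matched and observing noisy rewards. The market should meanwhile be stable, in the sense of Gale & Shapley (1962), as often as possible. When preferences are strict, all players can explore in parallel until their rankings separate. With linear features this takes about $(N+d)\log T/\Delta^2$ rounds.

Ties break this approach because the rankings never separate. Kong et al. (2025) avoid the difficulty by exploring only through matchings that may be stable. Anonymous (2027) extends that idea to linear features. Such matchings may let only one player explore at a time, and both papers pay the *product* of the number of players and the dimension. This leaves a basic question: is a market with ties polynomially harder to learn than a market without them?

Improving the coefficient of $\log T$ would not settle this question. An additive term $Nd/\Delta^2$ dominates $(N+d)\log T/\Delta^2$ until $T$ is exponential in $\min\{N,d\}$, so a large market needs a bound with no product anywhere. The gap matters too. Both papers minimize over all pairs of arms, so a player with $K$ distinct values forces $1/\Delta^2\ge(K-1)^2$, however irrelevant most of those arms are.

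Our contributions are as follows. (1) We give an algorithm with $O((N+d)\log T/\Delta^2)+\tilde O((N+d)/\Delta^2)$ expected unstable rounds, where the second term does not depend on $T$. It knows neither the ties nor $\Delta$, and $\Delta$ ignores differences between arms below the top $N$. (2) We prove the design theorem behind it, using deferred acceptance with tie-breaking driven by set-cover prices. (3) We prove a matching lower bound for every horizon. (4) We give a polynomial-time algorithm with leading term $(N+d)\log T/\Delta^2$. Anonymous (2027) left it open whether even $Nd\log T/\Delta^2$ is attainable efficiently.

## 2 Related Work

**Bandit Learning in Matching Markets.** Liu et al. (2020) introduced stable regret. For strict preferences, Kong & Li (2023) and Zhang et al. (2022) obtain $O(K\log T/\Delta^2)$. Sankararaman et al. (2021) prove an $\Omega(N\log T/\Delta^2)$ lower bound, whose argument we adapt. Basu (2025) studies the number of unstable rounds under strict preferences, calling it binary stable regret.

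**Matching with Indifference.** Explore-then-commit tolerates ties if $\Delta$ is known (Liu et al., 2020). The method of Basu et al. (2021) does not need $\Delta$, but it pays an additive term exponential in a power of $1/\Delta$. Kong et al. (2025) obtain $O(NK\log T/\Delta^2)$ by letting arms propose and breaking ties toward uncertain arms. Lin et al. (2025) study a different objective, approximating each player's best stable utility.

**Contextual Matching Markets.** The closest work is Anonymous (2027). Its algorithm CEWI has regret $O(Nd\log T/\Delta^2)$ in exponential time, and its algorithm C-EAGS has regret $O(Nd^2\log^2T/\Delta^2)$ in polynomial time. We take from it semi-stable matchings, scheduling by edge coloring, and tie-breaking by variance. Lin et al. (2026) treat changing contexts and, like us, shrink a candidate gap when the data require it. Appendix A compares the bounds.

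We also use volumetric spanners (Hazan & Karnin, 2016; Bhaskara et al., 2023), greedy set-cover prices (Chvátal, 1979), and determinant doubling (Abbasi-Yadkori et al., 2011). Bounding a ratio of loss to information through minimax duality is in the spirit of Russo & Van Roy (2016) and Foster et al. (2021). Interleaving several precisions and split-sample quadratic tests are standard devices.

## 3 Problem Setting

There are players $i\in[N]$ and arms $j\in[K]$, with $N\le K$. The known contexts $C_j$ span $\mathbb R^d$. Player $i$ has an unknown vector $\theta_i$ and means $\mu_{ij}=\langle\theta_i,C_j\rangle\in(0,1]$. Arms have known rankings of the players.

In each of $T\ge3$ rounds, a platform chooses a matching $M_t$. A matched player observes $\mu_{i,M_t(i)}$ plus centered 1-subgaussian noise, independent across players and rounds. An unmatched player receives 0. Section 4.1 explains how to remove the platform.

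A pair $(i,j)$ *blocks* $M$ if $\mu_{ij}>\mu_{i,M(i)}$ and $j$ is either unmatched or strictly prefers $i$ to its partner. A matching is *stable* if no pair blocks it. We break ties in the arms' rankings once and for all, which can only shrink the set of stable matchings.

Let $\underline\mu_i$ be the least mean that $i$ receives in a stable matching. Define
$$U(T)=\mathbb E\sum_{t\le T}\mathbb 1\{M_t\text{ is unstable}\},\qquad \mathrm{Reg}_i(T)=\mathbb E\sum_{t\le T}\big(\underline\mu_i-\mu_{i,M_t(i)}\big).$$
A stable round has nonpositive regret, so $\mathrm{Reg}_i(T)\le U(T)$.

Let $\mu_i^{(N)}$ be the $N$-th largest mean of player $i$, counted with multiplicity. The gap is
$$\Delta=\Delta(\theta)=\min\big\{\mu_{ij}-\mu_{ij'}:\ \mu_{ij}>\mu_{ij'},\ \mu_{ij}\ge\mu_i^{(N)}\big\},$$
with $\Delta=1$ if the set is empty. It is at least the all-pairs nonzero gap used by Kong et al. (2025) and Anonymous (2027). Throughout, $m=\max\{N,3d\}$.

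## 4 Algorithm for Markets with Indifference

The algorithm alternates between two activities. A *sweep* ignores stability, estimates all means in parallel, and proposes a pattern of ties. An *audit* tests that pattern, using matchings that are stable if the pattern is right. Another sweep happens only if the audit raises an alarm.

A *partition* assigns each player an ordered partition of the arms into *blocks*, best first. Blocks of different players are treated as distinct. We use four terms.

- A block is *retained* if fewer than $N$ arms lie in earlier blocks.
- A profile $\theta$ is *consistent* if arms in earlier blocks have strictly larger means.
- The partition is *exact* if $\theta$ is consistent and the means are constant on each retained block.
- A matching is *semi-stable* if it is stable when players rank arms by block and are indifferent within blocks.

A semi-stable matching places every player in a retained block. Otherwise one of that player's retained arms, of which there are at least $N$, would be unmatched and would block.

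A *spanner* of a set of arms is a subset $S$ of at most $3d$ arms such that every context in the set equals $\sum_{a\in S}\alpha_aC_a$ with $\|\alpha\|_2\le1$ (Lemma F.1). All players can sample all arms of a spanner once in $m$ rounds (Lemma F.2). Combining the rewards with the weights $\alpha$ estimates each mean with centered 1-subgaussian error.

**Algorithm 1: Sweep-then-Audit**

1. Compute a spanner $S$ of $[K]$ and set $\Lambda=\lceil2\ln(2NKT^2)\rceil$.
2. For stages $l=1,2,\dots$:
   - Let every player sample every arm of $S$ exactly $4^l\Lambda$ times. Average the resulting estimates to obtain $\hat\mu_{ij}$.
   - Sort each player's arms by $\hat\mu_{ij}$. Cut the list into blocks wherever consecutive estimates differ by more than $2^{1-l}$.
   - Audit this partition, using fresh data, until an alarm is raised.

The audit is built from *probes*. A probe $\mathcal P$ is a nonempty set of semi-stable matchings, and a *pass* plays each of them once. The probe *measures* $(i,j)$ if $C_j=\sum_{M\in\mathcal P}\alpha_MC_{M(i)}$ for some $\|\alpha\|_2\le1$. One pass then estimates $\mu_{ij}$ with centered 1-subgaussian error. The probe *separates* $\theta$ if it measures two pairs $(i,j)$ and $(i,j')$ such that $j,j'$ share a retained block of $i$ and $|\mu_{ij}-\mu_{ij'}|\ge\Delta(\theta)/4$.

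Theorem 4.2 below supplies a distribution $\rho$ over probes whose instability is paid for by its chance of separating $\theta$. Since $\Delta$ is unknown, we run one thread for each number of repetitions $2^h$.

**Algorithm 2: Probe audit**

1. Obtain $\rho$ from Theorem 4.2. Let $r(c)=\sqrt{2\ln(32NKc^2)/c}$.
2. For ticks $n=1,2,\dots$, and for every $h\ge1$ such that $h^2$ divides $n$:
   - Thread $h$ makes one pass over its current probe. It draws an independent probe from $\rho$ at the start and after every $2^h$ of its passes.
   - Update the running mean of each measured pair, pooling all threads. A pair with $c$ estimates has a confidence interval of radius $r(c)$.
   - Raise an alarm if two arms in the same retained block have disjoint intervals.

### 4.1 Theoretical Results

**Theorem 4.1.** *Algorithm 1 with the probe audit satisfies, for every instance, horizon and player,*
$$\mathrm{Reg}_i(T)\le U(T)\le O\!\left(\frac{(N+d)\log T}{\Delta^2}+\frac{N\log^2(2N)+d}{\Delta^2}\,\log^4\frac{2K}{\Delta}\right).$$
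*The implied constant is universal, and no lower-order terms are omitted.*

The proof is in Appendix B. It rests on the following theorem, proved in Appendix C.

**Theorem 4.2 (Design over semi-stable matchings).** *Let $\Gamma=24m+400N\log_2^2(4N)$. For every partition there is a distribution $\rho$ over probes such that every consistent $\theta$ satisfies*
$$\mathbb E_{\mathcal P\sim\rho}\,\big|\{M\in\mathcal P:\ M\text{ is unstable under }\theta\}\big|\ \le\ \Gamma\cdot\Pr_{\mathcal P\sim\rho}[\mathcal P\text{ separates }\theta].$$

Three obstacles make this nontrivial. A semi-stable matching may be able to test only one of the many apparent ties. A comparison needs two matchings that place the same player in the same block. Finally, the matchings used for testing can themselves be unstable. The theorem does not promise that a false tie is found quickly. It promises that a false tie that is slow to find is also rarely harmful. The distribution $\rho$ solves a finite, but very large, linear program.

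**Theorem 4.3.** *Let $d\ge2$, $K\ge N+d-1$, $0<\Delta\le1/4$ and $\kappa=\max\{N,d-1\}$. For every algorithm and every $T$, some instance with gap $\Delta$ and unit Gaussian noise has*
$$U(T)\ge\frac{\kappa}{4\Delta^2}\ln\Big(1+\frac{T\Delta^2}{2\kappa}\Big).$$
*If $N\ge2$, some such instance has*
$$\max_i\mathrm{Reg}_i(T)\ge\frac{N-1}{8\Delta^2}\ln\Big(1+\frac{T\Delta^3}{N-1}\Big).$$

The proof is in Appendix D. Since $U(T)\le T$, the minimax value of $U(T)$ is $\min\{T,(N+d)/\Delta^2\}$ up to polylogarithmic factors. For stable regret, the bounds match up to such factors when $d=O(N)$ and $T\ge N/\Delta^3$.

**Discussion of the tabular case.** With one-hot contexts, $d=K$, and Theorem 4.1 gives $O(K\log T/\Delta^2)+\tilde O(K/\Delta^2)$. Up to logarithms, this improves Kong et al. (2025) by a factor of $N$, with no burn-in period.

**Extension to decentralized markets.** Suppose that the players know their indices, the contexts and the arms' rankings. Suppose also that they see each realized matching and share a random seed. Then Theorem 4.1 holds without a platform.

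Each test in Algorithm 2 uses only one player's rewards, and that player can signal an alarm by abstaining for a round. A player's partition is determined by the signs of $O(K^2)$ affine functions of at most $3d$ sample means, so it can be encoded in $O(d\log 2K)$ bits. Player $i$ sends one bit per round by either proposing to arm $i$ or abstaining. In each stage this communication costs at most a constant times the sweep.

## 5 Algorithm with Computational Efficiency

The efficient audit breaks ties toward high variance, as C-EAGS does, but it pools evidence across players. If many players each cause a little instability, none of them may have enough evidence alone. Their signals add linearly in a quadratic statistic, while its noise grows only like $\sqrt{Nd}$.

Let $W_i$ be the subspace of vectors $\phi$ for which $\langle\phi,C_j\rangle$ is constant on each retained block of $i$. Set $J=1+Nd\log_2(1+T)$ and $z=\sqrt{2Nd}\,\ln(16J)$.

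**Algorithm 3: Pooled audit**

Every matching is played twice, giving independent least-squares estimates $\hat\theta_i$ and $\hat\theta_i'$.

1. Let every player sample the spanner $S$. Set $V_{i,0}=\sum_{a\in S}C_aC_a^\top$.
2. At step $n\ge1$, order each block of each player $i$ by decreasing $\|C_j\|_{V_{i,n-1}^{-1}}$. Play the Gale–Shapley matching $M_n$ for these orders, and set $V_{i,n}=V_{i,n-1}+C_{M_n(i)}C_{M_n(i)}^\top$.
3. Step 0 is a *checkpoint*. So is any step at which some $\det V_{i,n}$ exceeds twice its value at the previous checkpoint.
4. At a checkpoint, let $\Pi_i$ be the orthogonal projection onto $(V_{i,n}^{1/2}W_i)^\perp$. Raise an alarm if
$$Z_n=\sum_i\big\langle\Pi_iV_{i,n}^{1/2}\hat\theta_i,\ \Pi_iV_{i,n}^{1/2}\hat\theta_i'\big\rangle>z.$$

### 5.1 Theoretical Results

**Theorem 5.1.** *Algorithm 1 with the pooled audit takes polynomial time per round and satisfies*
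$$\mathrm{Reg}_i(T)\le U(T)\le O\!\left(\frac{(N+d)\log(KT)}{\Delta^2}+\frac{d^{3/2}\sqrt N}{\Delta^2}\,\log^3\frac{2K\log T}{\Delta}\right).$$

The proof is in Appendix E. For all $N$ and $d$, the leading term in $T$ has the optimal order for $U(T)$. With a central platform, this answers the efficiency question of Anonymous (2027), whose bounds are also stated by their leading terms. When $d\le N^{1/3}$, the whole bound is $\tilde O(N/\Delta^2)$.

## 6 Conclusion

Unknown ties cost at most polylogarithmic factors in the minimax number of unstable rounds, at every horizon. Two questions remain open. The first is whether $\tilde O((N+d)/\Delta^2)$ is attainable in polynomial time when $d\gg N^{1/3}$. The second is the minimax stable regret when $d\gg N$, which may be smaller than the number of unstable rounds.

## A Table of Comparisons

All rows allow ties and an unknown gap. The first three show only the leading term in $T$.

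| Reference | Bound | Gap | Polynomial time |
|---|---|---|---|
| Kong et al. (2025) | $NK\log T/\Delta^2$ | all pairs | yes |
| Anonymous (2027), CEWI | $Nd\log T/\Delta^2$ | all pairs | no |
| Anonymous (2027), C-EAGS | $Nd^2\log^2T/\Delta^2$ | all pairs | yes |
| Theorem 4.1 | $(N+d)\log T/\Delta^2+\tilde O((N+d)/\Delta^2)$ | top $N$ | no |
| Theorem 5.1 (centralized) | $(N+d)\log(KT)/\Delta^2+\tilde O(d^{3/2}\sqrt N/\Delta^2)$ | top $N$ | yes |

## B Proof of Theorem 4.1

Say that an audit has *cost* $b$ if it meets three conditions.

- **(A1)** Apart from at most $2m$ initial rounds, it plays only semi-stable matchings.
- **(A2)** If the partition is exact, it raises an alarm with probability at most $1/8$.
- **(A3)** If $\theta$ is consistent, the expected number of unstable rounds after the initial rounds and before the alarm is at most $b$.

The theorem follows from Lemmas B.1 and B.2, because $\Lambda=O(\log(KT))$.

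**Lemma B.1.** *With an audit of cost $b$, Algorithm 1 has $U(T)=O(m\Lambda/\Delta^2+b\log(2/\Delta))$.*

*Proof.* Call sweep $l$ *accurate* if all its errors are at most $2^{-l}$. By Lemma F.3, given the past, it is inaccurate with probability at most $2NKe^{-\Lambda/2}\le T^{-2}$. At most $T$ stages begin. The rounds after the first inaccurate sweep therefore contribute at most 1 to $U(T)$.

Let $l^*$ be the least $l$ with $2^{-l}<\Delta/4$, so that $2^{l^*}\le8/\Delta$. After an accurate sweep, $\theta$ is consistent by Lemma B.4. The audits of stages $l<l^*$ thus contribute at most $bl^*$. For $l\ge l^*$ the partition is exact, and by Lemma B.3 every semi-stable matching is stable.

By (A2), stage $l^*+a$ is reached through accurate sweeps with probability at most $8^{-a}$. The sweep and the initial audit rounds of stage $l$ take at most $2m4^l\Lambda$ rounds. Their expected total is at most
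$$2m\Lambda\Big(\sum_{l\le l^*}4^l+4^{l^*}\sum_{a\ge1}2^{-a}\Big)=O(m\Lambda/\Delta^2).\qquad\square$$

**Lemma B.2.** *The probe audit has cost $O(\Gamma\Delta^{-2}\log^3(2K/\Delta))$.*

*Proof.* Condition (A1) is immediate. Draw the entire infinite schedule of probes in advance, independently of the noise. Given the schedule, the successive estimates of a pair have independent 1-subgaussian errors. The probability that any interval ever misses its mean is at most
$$NK\sum_{c\ge1}\frac{2}{32NKc^2}<\frac18,$$
which proves (A2).

For (A3), let $\bar u$ be the expected number of unstable matchings in a probe, and let $q$ be the probability that a probe separates $\theta$. Theorem 4.2 gives $\bar u\le\Gamma q$. If $q=0$, there are almost surely no unstable rounds, so assume $q>0$.

Let $\tau_h$ be the tick at which thread $h$ finishes its first separating probe. Then $\mathbb E\tau_h=h^22^h/q$. Let $Y_h$ be the number of unstable rounds in the schedule through tick $\tau_h$. By Wald's identity, thread $h$ contributes $2^h\bar u/q=\bar u\,\mathbb E\tau_h/h^2$ to $\mathbb EY_h$. A thread $g\ne h$ is independent of $\tau_h$ and contributes at most $\bar u\,\mathbb E\tau_h/g^2$. Hence
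$$\mathbb EY_h\le2\bar u\,\mathbb E\tau_h\le2\Gamma h^22^h.$$

Let $h_0$ be the least $h$ with $r(2^h)\le\Delta/32$. Then $2^{h_0}=O(\Delta^{-2}\log(2K/\Delta))$. For $h\ge h_0$, at the end of tick $\tau_h$ some retained block contains two arms whose means differ by at least $\Delta/4$, each with at least $2^h$ estimates. Their intervals are disjoint unless one of the two errors exceeds $\Delta/32$. Given the schedule, the probability of no alarm by then is therefore at most
$$4e^{-2^h\Delta^2/2048}\le4\cdot32^{-2^{h-h_0}}.$$

Almost surely, the number of unstable rounds before the alarm is at most
$$Y_{h_0}+\sum_{h\ge h_0}\mathbb 1\{\text{no alarm by }\tau_h\}\,Y_{h+1}.$$
Each $Y_h$ depends only on the schedule. Conditioning on the schedule and then taking expectations gives $O(\Gamma h_0^22^{h_0})$. $\square$

**Lemma B.3.** *Suppose that $\theta$ is consistent and $M$ is semi-stable but unstable. Then $M$ has a blocking pair $(i,j)$ with $j$ in the block of $M(i)$ and $\mu_{ij}-\mu_{i,M(i)}\ge\Delta$.*

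*Proof.* Take a blocking pair $(i,j)$. If $\mu_{i,M(i)}\ge\mu_i^{(N)}$, its gain is at least $\Delta$ by definition. Otherwise one of the top $N$ arms of $i$ is unmatched. Replace $j$ by that arm, which blocks with gain at least $\Delta$. Semi-stability excludes an earlier block for $j$, and consistency excludes a later one. $\square$

**Lemma B.4.** *After an accurate sweep $l$, the profile $\theta$ is consistent. If $2^{-l}<\Delta/4$, the partition is exact.*

*Proof.* Put $\varepsilon=2^{-l}$. Estimates in different blocks differ by more than $2\varepsilon$, which gives consistency.

Now suppose $\varepsilon<\Delta/4$, and consider the arms sharing one mean that is at least $\mu_i^{(N)}$. Their estimates are within $2\varepsilon$ of one another. They are at distance at least $\Delta-2\varepsilon>2\varepsilon$ from every other estimate. These arms therefore form a block. Such blocks come first and together contain at least $N$ arms, so they include all the retained blocks. $\square$

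## C Proof of Theorem 4.2

There are finitely many probes. A consistent $\theta$ matters only through which matchings it makes unstable and which probes separate it, so we may restrict attention to finitely many representatives. If there are none, any $\rho$ works.

For a probability distribution $\nu$ on the representatives, put
$$\mathrm{cost}(\mathcal P)=\sum_{M\in\mathcal P}\nu(M\text{ is unstable}).$$
By von Neumann's minimax theorem, it suffices to find, for each $\nu$, a probe with $\mathrm{cost}(\mathcal P)\le\Gamma\,\nu(\mathcal P\text{ separates})$. Suppose instead that, for some $\nu$,
$$\nu(\mathcal P\text{ separates})<\mathrm{cost}(\mathcal P)/\Gamma\quad\text{for every probe }\mathcal P.\tag{1}$$
Events below are sets of representatives, and $\Delta$ means $\Delta(\theta)$.

Put $k=2N$, $\lambda=\log_2(2k)\ge2$ and $L=8\lambda$, so that $\Gamma=24m+200k\lambda^2$. Call a retained block *large* if it has at least $2N$ arms. Only a player's last retained block can be large. Give a retained block $Q$ the weight $s_Q=N+1$ if it is large, and $s_Q=|Q|$ otherwise. Each player's total weight is at most $3N-1$, so
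$$s_Q\le k,\qquad\sum_Qs_Q\le k^2.\tag{2}$$
Whenever a block $Q$ is under discussion, $i$ denotes its owner.

### Step 1: States

Consider a partial matching $M$ in which every unmatched player has a large block. Such a player *floats* and is regarded as located in that block. A matched player is located in the block of her arm. Unmatched arms are *free*.

We call $M$ a *state* if no arm that is free, or that prefers $i$ to its partner, lies in a block earlier than the location of $i$. All locations in a state are retained, by the same argument as for semi-stable matchings. The state *visits* these blocks. A block is *live* if some state visits it.

A *completion* of a state gives the floating players distinct free arms from their large blocks. Every completion is semi-stable. A large block has at least $N$ free arms, so any partial assignment of this kind extends to a completion. Fix one completion $\bar M$ for each state $M$, and set
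$$u(M)=\nu(\text{some completion of }M\text{ is unstable}).$$
Applying (1) to $\{\bar M\}$ shows that $u(M)>0$.

For a large block $Q$, let $G_Q(M)$ be the event that two free arms of $Q$ have means differing by at least $\Delta/4$. Let $G(M)$ be the union of these events over the floating players.

For each floating player, take a spanner of the free arms in her large block. By Lemma F.2, at most $m$ completions cover all these player–arm pairs. The resulting probe separates every $\theta\in G(M)$. Thus (1) gives
$$\nu(G(M))\le m\,u(M)/\Gamma.\tag{3}$$

### Step 2: References and prices

Cover the live blocks greedily. Let $\mathrm{new}(R)$ be the total weight of the uncovered blocks visited by a state $R$. Among states with $\mathrm{new}(R)>0$, choose one that minimizes
$$u(R)/\min\{k,\mathrm{new}(R)\}.$$
Each newly covered block $Q$ receives this ratio as its *price* $\pi_Q$, and it receives the *reference* $R_Q=R$. Repeat until all live blocks are covered.

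Write $\mathcal R_p=\{\bar R_Q:\pi_Q\le p\}$. By construction and (2),
$$u(R_Q)\le k\pi_Q,\qquad\mathrm{cost}(\mathcal R_p)\le k^2p.\tag{4}$$
Moreover, the blocks visited by any state $M$ satisfy
$$\pi_Q\le u(M),\qquad\sum_{Q:\ \pi_Q>u(M)/k}s_Q\pi_Q\le\lambda\,u(M).\tag{5}$$
To see this, list these blocks as $Q_1,Q_2,\dots$ in reverse order of covering, and put $S_a=s_{Q_1}+\dots+s_{Q_a}$. Just before $Q_a$ was covered, $\mathrm{new}(M)\ge S_a$. Hence $\pi_{Q_a}\le u(M)/\min\{k,S_a\}$, which proves the first claim. If $\pi_{Q_a}>u(M)/k$, then $S_a<k$. Over these indices, $\sum_as_{Q_a}/S_a\le1+\ln k\le\lambda$, which proves the second.

For a live block $Q$ and an arm $j\in Q$, define
$$A_{Q,j}=\big\{|\mu_{ij}-\mu_{i,\bar R_Q(i)}|\ge\Delta/4\big\}.$$
A probe that contains $\bar R_Q$ and a matching using $(i,j)$ separates every $\theta\in A_{Q,j}$.

### Step 3: What cheap references can detect

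For $p>0$, let $H_p(M)$ be the union of the events $A_{Q,\bar M(i)}$ over the blocks visited by $M$ with $\pi_Q\le p$. Choose a possibly empty family $\mathcal F$ of states that maximizes
$$\nu\Big(\bigcup_{M\in\mathcal F}H_p(M)\Big)-\frac2\Gamma\sum_{M\in\mathcal F}u(M),$$
and call its union $D_p$. Then
$$\nu(D_p)\le2k^2p/\Gamma,\qquad\nu\big(H_p(M)\setminus D_p\big)\le2u(M)/\Gamma\quad\text{for every state }M.\tag{6}$$
The second inequality follows from maximality. The first is trivial if $\mathcal F$ is empty. Otherwise, comparison with the empty family gives $\sum_{M\in\mathcal F}u(M)\le\Gamma\nu(D_p)/2$. The probe $\{\bar M:M\in\mathcal F\}\cup\mathcal R_p$ separates all of $D_p$. By (1) and (4), $\nu(D_p)\le\nu(D_p)/2+k^2p/\Gamma$, as required.

### Step 4: Deferred acceptance with scores

Let $v_0=\min_Mu(M)/(100k^2)$. The *levels* are $v_0,2v_0,4v_0,\dots$. Each level $v>v_0$ has a load function $\ell_v(\theta)$, initially zero, and a saturated set $\mathrm{Sat}_v=\{\ell_v\ge k\}$. The loads keep too many players from testing for the same $\theta$.

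Unheld arms propose down their rankings, one proposal at a time. Suppose $j$ proposes to $i$ and lies in a live block $Q$ of $i$. For each level $v>v_0$, use the current loads to define
$$B_{Q,j,v}=\begin{cases}A_{Q,j}\setminus\mathrm{Sat}_v&\text{if this set has mass at least }\pi_Q/L,\\ A_{Q,j}\setminus(\mathrm{Sat}_v\cup D_{p_Q})&\text{otherwise,}\end{cases}$$
where $p_Q=2^{\lceil\log_2\pi_Q\rceil}$. The proposal's *score* is the largest level $v>v_0$ with $\nu(B_{Q,j,v})\ge v$. If there is no such level, or if the block is not live, the score is $v_0$.

A player accepts her first proposal. She compares each later proposal with the last one she accepted, even while floating. She accepts it if it lies in an earlier block, or if it lies in the same block and has a strictly higher score. On accepting, she releases her old arm or stops floating. If the accepted score is $v>v_0$, we update
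$$\ell_v\leftarrow\ell_v+\frac{s_Qv}{\nu(B_{Q,j,v})}\,\mathbb 1_{B_{Q,j,v}}.$$

Each increment is at most $k$ and is supported outside $\mathrm{Sat}_v$. Each block adds to each level at most once, so $\int\ell_v\,d\nu\le k^2v$ by (2). Therefore, throughout the process,
$$\ell_v\le2k,\qquad\nu(\mathrm{Sat}_v)\le kv.\tag{7}$$

When no arm can propose, every free arm has proposed to every player. Every held arm has proposed to all the players it prefers to its partner. Since $N\le K$, every player has received a proposal. Locations only improve, so the current partial matching $M$ is a state.

At such a pause, look for a player who holds an arm of score $v$ in a large block $Q$ with
$$\nu\big(G_Q(M)\setminus G(M)\big)\ge s_Qv.\tag{8}$$
If there is one, one such player releases her arm and floats, and proposals resume. Otherwise the process stops. It terminates because each arm proposes to each player at most once.

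From now on, $M$ is the final state and $w=u(M)$. For a visited block $Q$, let $v_Q$ be the score of its owner's last accepted proposal.

### Step 5: The final scores are small

An arm that is free at a pause stays free, so each event $G_Q$ grows from pause to pause. For each player who floats at the end, take the set in (8) at the moment she last began floating. These sets are pairwise disjoint and lie in $G(M)$. By (3),
$$\sum_{Q\text{ floating}}s_Qv_Q\le mw/\Gamma.\tag{9}$$

Let $\mathcal H$ consist of the visited blocks whose owners hold an arm and have $v_Q>v_0$. For $Q\in\mathcal H$, write $B_Q=B_{Q,M(i),v_Q}$. Put $\beta=7\lambda/\Gamma$, which is at most $1/100$.

**Claim.** *If $q_Q\in[0,1]$ and $\sum_{Q\in\mathcal H}q_Q\mathbb 1_{B_Q}\le1$ pointwise, then $\sum_{Q\in\mathcal H}q_Q\nu(B_Q)\le\beta w$.*

*Proof.* First consider the blocks with $\nu(B_Q)\ge\pi_Q/L$, and let $X$ be their contribution to the sum. Form a probe from $\bar M$ by adding $\bar R_Q$ with probability $q_Q$, independently for each of these blocks. Since $1-e^{-y}\ge y/2$ on $[0,1]$, its expected separated mass is at least $X/2$. By (4), its expected cost is at most $w+kLX$. Now (1) and $\Gamma\ge4kL$ give $X\le4w/\Gamma$.

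Every other block has $B_Q\cap D_{p_Q}=\emptyset$. The total contribution of these blocks is at most the mass of the union of their sets $B_Q$. The sets with $\pi_Q\le w/k^2$ are separated by $\{\bar M\}\cup\mathcal R_{w/k^2}$, so by (1) and (4) their union has mass at most $2w/\Gamma$.

By (5), each remaining set lies in $H_p(M)\setminus D_p$ for a power of two $p\in(w/k^2,2w)$. There are at most $2\lambda$ such values, and each contributes at most $2w/\Gamma$ by (6). The total is at most $(6+4\lambda)w/\Gamma\le\beta w$. $\square$

Taking a single $q_Q=1$ shows that $v_Q\le\beta w$ on $\mathcal H$. Next fix a level $v>v_0$. Take $q_Q=s_Qv/(2k\nu(B_Q))$ when $v_Q=v$, and $q_Q=0$ otherwise. By (7) the Claim applies, and it gives
$$\sum_{Q\in\mathcal H:\ v_Q=v}s_Qv\le2k\beta w.$$

At most $2\lambda$ levels lie in $(w/(100k^2),\beta w]$. By (2), all lower levels, including $v_0$, contribute at most $w/100$ to $\sum_Q s_Qv_Q$. Combine these facts with (9), and note that $k\le2s_Q$ for large blocks. Over the visited blocks, we obtain
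$$\sum_Qs_Qv_Q\le\frac w{100}+\frac{(28k\lambda^2+m)w}{\Gamma},\qquad k\max_Qv_Q\le\frac w{200}+\frac{(7k\lambda+2m)w}{\Gamma}.\tag{10}$$

### Step 6: Small scores leave too little instability

For a visited block $Q$, let $P_Q$ be the arms of $Q$ that proposed to $i$. This set contains every free arm of $Q$. In any completion, it also contains the partner of $i$ and every arm of $Q$ that blocks with $i$.

If $Q$ is not large, put $X_Q=P_Q$. If $Q$ is large, let $X_Q$ consist of the non-free arms of $P_Q$ and one free arm of $Q$. In both cases $|X_Q|\le s_Q$.

Suppose that no event $A_{Q,j}$ with $j\in X_Q$ occurs and that, if $Q$ is large, $G_Q(M)$ does not occur. Then every mean in $P_Q$ is at distance less than $\Delta/2$ from $\mu_{i,\bar R_Q(i)}$, so no two of them differ by $\Delta$ or more. By Lemma B.3,
$$w\le\nu\Big(\bigcup_{Q\text{ large}}G_Q(M)\Big)+\nu\Big(\bigcup_Q\bigcup_{j\in X_Q}A_{Q,j}\Big),\tag{11}$$
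where $Q$ ranges over the visited blocks. By (3) and the stopping rule, the first term is at most $mw/\Gamma+\sum_Qs_Qv_Q$.

Each $j\in X_Q$ had score at most $v_Q$, so $\nu(B_{Q,j,2v_Q})<2v_Q$. Saturated sets only grow. With their final values,
$$A_{Q,j}\subseteq\mathrm{Sat}_{2v_Q}\cup B_{Q,j,2v_Q}\cup E_{Q,j}$$
for some $E_{Q,j}\subseteq D_{p_Q}$ with $\nu(E_{Q,j})\le\pi_Q/L$. We bound the mass of each part of the union.

- The saturated sets contribute at most $4k\max_Qv_Q$, by (7) and a geometric sum.
- The sets $B_{Q,j,2v_Q}$ contribute at most $2\sum_Qs_Qv_Q$.
- The sets $E_{Q,j}$ with $\pi_Q>w/k$ contribute at most $\lambda w/L=w/8$, by (5).
- The other sets $E_{Q,j}$ lie in sets $D_p$ with $p<2w/k$ a power of two. By (6), they contribute at most $8kw/\Gamma$.

Substituting these bounds and (10) into (11) gives
$$w\le\Big(\frac18+\frac3{100}+\frac1{50}\Big)w+\frac{84k\lambda^2+28k\lambda+8k+12m}{\Gamma}\,w.$$
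Since $\lambda\ge2$, the last numerator is at most $100k\lambda^2+12m=\Gamma/2$. Hence $w\le0.675\,w$, which contradicts $w>0$. $\square$

## D Proof of Theorem 4.3

Give each *special* arm $j<d$ the context $e_d+e_j$. Give every other arm, called *plain*, the context $e_d$. There are at least $N$ plain arms. In the base instance, every player has $\theta_i=(-\Delta,\dots,-\Delta,1/2)$. In alternative $(i,j)$, coordinate $j$ of $\theta_i$ becomes $+\Delta$. All these instances have gap $\Delta$. Let $n_{ij}$ count the rounds that use the pair $(i,j)$.

**Unstable rounds.** Let $U$ be the largest value of $U(T)$ over these instances. A player who does not hold a plain arm always has an unmatched plain arm available. In the base instance, therefore, any round that uses a special arm is unstable. Such a round uses at most $\min\{N,d-1\}$ of the $N(d-1)$ special pairs. Hence some special pair has $\mathbb E_0n_{ij}\le U/\kappa$.

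In alternative $(i,j)$, every round without the pair $(i,j)$ is unstable. Either $j$ is unmatched and blocks with $i$, or its holder blocks with a plain arm. Lemma F.4, applied to $\{n_{ij}\ge T/2\}$, gives
$$2U\ge\frac T4e^{-y},\qquad y=2\Delta^2U/\kappa.$$
Thus $e^{2y}-1\ge2ye^y\ge T\Delta^2/(2\kappa)$, which is the first bound.

**Stable regret.** Modify the base instance so that player $N$ has mean 1 for arm 1, and let every arm rank her last. Keep only the alternatives $(i,1)$ with $i<N$. Let $R$ be the largest regret of any player in these instances.

In the base instance, every stable matching gives arm 1 to player $N$, who loses at least $1/2$ in each round without it. So some $i<N$ has $\mathbb E_0n_{i1}\le2R/(N-1)$. In alternative $(i,1)$, every stable matching gives arm 1 to $i$, who loses at least $\Delta$ in each round without it. Lemma F.4 gives
$$2R\ge\frac{\Delta T}4e^{-y},\qquad y=4\Delta^2R/(N-1).$$
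Thus $e^{2y}-1\ge T\Delta^3/(N-1)$, which is the second bound. $\square$

## E Proof of Theorem 5.1

The algorithm uses only a spanner computation, sorting, Gale–Shapley and linear algebra, so it runs in polynomial time. Condition (A1) is immediate. We prove (A2), and then (A3) with $b=O(y_0\log y_0)$, where $y_0=16dz/\Delta^2$. The theorem then follows from Lemma B.1 and $N,d\le K$.

Given the partition, the schedule is deterministic. The spanner property gives $\|C_j\|_{V_{i,0}^{-1}}\le1$, so $V_{i,n}\preceq(1+n)V_{i,0}$. There are therefore at most $J$ checkpoints within the horizon. Define the nondecreasing signal
$$\sigma_n=\sum_i\sigma_{i,n},\qquad\sigma_{i,n}=\min_{\phi\in W_i}\|\theta_i-\phi\|^2_{V_{i,n}}.$$
Stacking the players, we can write $Z_n=\langle a+\xi,a+\xi'\rangle$. Here $\|a\|^2=\sigma_n$, and $\xi,\xi'$ are independent 1-subgaussian vectors in $\mathbb R^{Nd}$.

Let $g$ be an independent standard Gaussian vector, and let $s^2=1/(2Nd)$. Then
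$$\mathbb Ee^{s\langle\xi,\xi'\rangle}\le\mathbb Ee^{s^2\|\xi\|^2/2}=\mathbb Ee^{s\langle g,\xi\rangle}\le(1-s^2)^{-Nd/2}\le2.$$
Each tail of $\langle\xi,\xi'\rangle$ beyond $y$ thus has probability at most $2e^{-y/\sqrt{2Nd}}$. If the partition is exact, then $a=0$, and a union bound over the checkpoints proves (A2).

If $\sigma_n\ge2z$, missing the alarm requires $\langle a,\xi+\xi'\rangle\le-\sigma_n/4$ or $\langle\xi,\xi'\rangle\le-\sigma_n/4$. This has probability at most
$$e^{-\sigma_n/64}+2e^{-\sigma_n/(4\sqrt{2Nd})}.$$
Let $c$ be the last checkpoint passed without an alarm. If there is none, no step is played and we set $\sigma_c=0$. Applying the last bound at the first checkpoint with signal at least $y$ gives
$$\Pr[\sigma_c\ge y]\le3e^{-y/(64\sqrt{Nd})}\quad\text{for }y\ge2z.$$
In particular, $\mathbb E(\sigma_c/z)^2=O(1)$.

Every executed step $n$ has $V_{i,n-1}\preceq2V_{i,c}$. This is clear if $n-1\le c$. Otherwise it follows from $V_{i,n-1}\succeq V_{i,c}$ and $\det V_{i,n-1}\le2\det V_{i,c}$.

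Suppose $M_n$ is unstable. Take $(i,j)$ from Lemma B.3, and charge the step to $i$. Since $M_n$ is stable for the tie-broken orders, $\|C_j\|_{V_{i,n-1}^{-1}}\le\|C_{M_n(i)}\|_{V_{i,n-1}^{-1}}$. For every $\phi\in W_i$, we also have $\Delta\le\langle\theta_i-\phi,C_j-C_{M_n(i)}\rangle$. Cauchy–Schwarz now gives
$$\Delta^2\le8\,\sigma_{i,c}\,\|C_{M_n(i)}\|^2_{V_{i,n-1}^{-1}}.$$

Let $Y$ be the number of unstable steps. On the steps charged to $i$, replace $V_{i,n-1}$ by $V_{i,0}$ plus the updates from earlier steps charged to $i$. This can only increase the squared norms, and they remain at most 1. Using $x\le2\ln(1+x)$ on $[0,1]$ and telescoping determinants, their sum is at most $2d\ln(1+Y)$. Summing over the players gives
$$Y\le y\ln(1+Y),\qquad y=y_0\sigma_c/z.$$
Since $\ln(1+Y)\le\sqrt Y$, we get $Y\le y^2$. Hence
$$Y\le2y\ln(1+y)\le2y_0\frac{\sigma_c}z\Big(\ln(1+y_0)+\frac{\sigma_c}z\Big).$$
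Each step takes two rounds, so taking expectations proves (A3). $\square$

## F Technical Lemmas

**Lemma F.1** (Bhaskara et al., 2023, Theorem 3.6). *Every finite set of vectors in $\mathbb R^d$ has a subset of at most $3d$ vectors that represents each vector of the set with coefficients of Euclidean norm at most 1. Such a subset can be found in polynomial time.*

**Lemma F.2** (König, 1916). *The edges of a bipartite graph of maximum degree at most $m$ can be partitioned into $m$ matchings.*

**Lemma F.3** (Lattimore & Szepesvári, 2020, Corollary 5.5). *The average of $n$ independent centered 1-subgaussian variables exceeds $x$ in absolute value with probability at most $2e^{-nx^2/2}$.*

**Lemma F.4** (Bretagnolle–Huber inequality and the divergence decomposition; Lattimore & Szepesvári, 2020, Theorem 14.2 and Lemma 15.1). *Suppose that two instances with unit Gaussian noise differ only in $\mu_{ij}$, by $2\Delta$. Then every event $E$ determined by the history satisfies*
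$$\Pr\nolimits_0(E)+\Pr\nolimits_1(E^c)\ge\tfrac12\exp\big(-2\Delta^2\,\mathbb E_0n_{ij}\big).$$
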